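# Separating physiology from hidden, informed care

Claude

*Autonomous unpublished manuscript*

### A sharp generic identification threshold for finite-state models of electronic health records

## Abstract

**Background.** Shahin and colleagues showed that comparing a learned representation across hospitals cannot identify whether biology is invariant. Their positive results require an exact test, or independent tests whose ordering does not react to earlier results.

**Methods.** We let clinicians know the patient's state and order tests adaptively under unknown, site-specific policies. A possibly unrecorded care state may depend on the site, the physiology and every result, and it alters the representation. We assume $k$ static physiological states, $m$ care states, and assays with site-invariant, conditionally independent errors. The representation depends on the site and the tests only through physiology and care. Some unknown function of it must be unbiased for physiology in every care state, which holds for almost every channel with at least $mk$ output values.

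**Results.** Identification is governed by an explicit count $\Lambda$ computed from the testing scheme. For almost every model, the joint law of physiology, testing history and outcome is identified if $\Lambda>m(k-1)$, has finitely many candidates if $\Lambda=m(k-1)$, and is not identified if $\Lambda<m(k-1)$. Below the threshold, with two or more sites, almost every biologically invariant model with a positive full-rank channel has a non-invariant twin. With one binary test, exactly $m(k-1)+1$ sites are generically needed. The proof rests on a uniqueness theorem for general linear sections of any irreducible variety. Under completeness and further unbiasedness conditions, a recursion gives identification for continuous physiology and care.

**Conclusions.** Within this model class, observational records can separate physiology from care with no routine test, no randomization and no model of clinicians' decisions.

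## 1 Introduction

An electronic health record (EHR) reflects both the patient and the people caring for the patient [2]. Shahin and colleagues [1] asked whether analysis can separate the two, and showed that in an unrestricted latent-variable model it cannot. They also gave a way out for binary physiology, based on two independent tests and two sites with different case mix.

Two features of ordinary care block that route. First, clinicians choose the next test using both the previous result and what they privately know, so the recorded results are no longer independent given physiology. Second, they act on the results, and their actions change the rest of the record. A representation of that record therefore depends on the results and on the site even when physiology is held fixed.

This paper determines when separation is generically possible with both features present, for finitely many physiological and care states. We use one asymmetry: care can react to the noise in a laboratory result, but neither physiology nor the decision to order the test can anticipate that noise. Within a physiological state, a test has the same distribution in every context in which it is ordered. Within a care state, it need not.

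That asymmetry is not enough when only test results are available, however many tests and sites there are (Proposition 1). It becomes enough when the tests are combined with a sufficiently rich representation, although care contaminates the representation in an unknown way. Theorem 2 gives the threshold, leaving only a finite ambiguity at equality. Proposition 2 removes that ambiguity for one binary test. Theorem 3 treats general state spaces under stronger conditions. The geometric result behind the threshold (Theorem 1) holds for any irreducible algebraic cone that spans its ambient space.

## 2 Background and related work

**Conditionally independent measurements.** The results of Hui and Walter [3], Kruskal [4], and Allman, Matias and Rhodes [5] identify latent classes from three conditionally independent variables, one of which may be the site. Hu and Schennach [6] study the continuous analogue. Saha, Bates and Shah [7] allow every proxy to influence treatment, but keep three conditionally independent proxies observed for every unit. The model below does not supply three such variables.

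**Proxies and feedback.** Proximal methods require a proxy that is independent of treatment given the latent confounder [8, 9]. Deaner [10] develops alternatives based on three proxies, again with a proxy that has no direct link to treatment. Such a proxy is hard to find among results that clinicians have seen. In dynamic models, Hu and Shum [11] obtain identification under Markov restrictions. Bonhomme, Dano and Graham [12] show that unrestricted feedback can destroy it, and Proposition 1 is in the same spirit. Theorem 3 uses the completeness condition of Newey and Powell [13] and iterates bridge equations of the kind used in [9].

**Secant varieties.** The closest mathematical work concerns points of a variety planted in an otherwise generic subspace. If the dimension of the subspace is at most the codimension of the variety, the planted points are its only points on the variety, up to scale. This is classical, and Johnston, Lovitz and Vijayaraghavan [14] give an efficient algorithm in part of that range. The same principle gives uniqueness for tensors with one long side [15], which corresponds to $m=1$ here. Theorem 1 continues into the range where the intersection is infinite. Its proof starts from the tangent-space method of Chiantini and Ciliberto [16]. General identifiability criteria obtained by that method need hypotheses on the variety, such as non-defectivity [17], which Theorem 1 does not. Its dimension count is related to Lovász's formula for generic hyperplane sections of subspaces [18].

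**The gap.** To our knowledge, no earlier result gives an identification threshold when both the choice of measurements and a hidden contaminating state may depend arbitrarily on the latent class and on earlier results.

## 3 Formal framework

### 3.1 Variables and data-generating process

As in [1], $Z^\star$ is physiology, $E$ the site, $Z$ the representation and $Y$ the outcome. We add a care state $D$, which need not be recorded. Until Section 4.6, $Z^\star$, $D$ and $E$ take $k\ge2$, $m\ge1$ and $n\ge1$ values, $Z$ has a finite alphabet $\mathcal Z$, and $Y$ is binary.

A *testing scheme* is a finite forest $\mathcal H$ of histories whose roots are the sites. Each history $h$ has a menu of tests, possibly empty. Its children are the histories $(h,a,v)$, where $a$ is on the menu and $v$ is one of the $r_a$ possible results of $a$. The clinician may stop at any history, and $H$ is the history at which testing stops. Thus $H$ records the site, the order of the tests and their results.

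A *context* of test $a$ is a history whose menu contains $a$. If $a$ has $t_a\ge1$ contexts, then
$$N:=|\mathcal H|=n+\sum_a t_ar_a .$$

**Definition 1 (model).** A model consists of a case mix $p(e,i)$, an ordering policy $\pi(\cdot\mid h,i)$, assays $K_a(v\mid i)$, a care policy $\omega(d\mid h,i)$, a channel $Q(z\mid i,d)$ and an outcome mechanism $\mu(y\mid h,i,d)$. For $h=(e,a_1,v_1,\dots,a_l,v_l)$ with initial segments $h_0,\dots,h_l$, put
$$R_i(h):=p(e,i)\Big[\prod_{s=1}^{l}\pi(a_s\mid h_{s-1},i)\,K_{a_s}(v_s\mid i)\Big]\pi(\text{stop}\mid h,i).$$
The joint law of $(Z^\star,H,D,Z,Y)$ is
$$p(i,h,d,z,y)=w_{id}(h)\,Q(z\mid i,d)\,\mu(y\mid h,i,d),\qquad w_{id}(h):=R_i(h)\,\omega(d\mid h,i). \tag{1}$$

Two models are *equivalent* if they give the same law of $(H,Z,Y)$. *Biological invariance* is the property $Y\perp\!\!\!\perp E\mid Z^\star$, which is Assumption 4 of [1].

### 3.2 Assumptions

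The two policies and the outcome mechanism are unrestricted. Apart from finiteness, Eq. (1) makes two restrictions. The law of a result, given everything that precedes it, depends only on the test and on $Z^\star$. Also, $Z\perp\!\!\!\perp(H,Y)\mid(Z^\star,D)$. The second restriction suits a representation built from other parts of the record, such as later vital signs or notes. The induced channel $p(z\mid z^\star,e)$ may differ by site.

**Definition 2 (read-out).** A model has a *read-out* if there are functions $g_1,\dots,g_k:\mathcal Z\to\mathbb R$ with
$$\sum_z g_j(z)\,Q(z\mid i,d)=\mathbf 1[i=j]\qquad\text{for all } i,j,d. \tag{2}$$

The analyst does not know these functions. They may take negative values, so $Z$ may be arbitrarily noisy. A read-out exists whenever the $mk$ rows $Q(\cdot\mid i,d)$ are linearly independent, and hence for almost every channel when $|\mathcal Z|\ge mk$. If $D$ is recorded, we may include it in $Z$. It then suffices that the $k$ rows be independent for each $d$ separately.

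## 4 Results

### 4.1 Separation is a decomposition problem

For $R\in\mathbb C^{\mathcal H}$, let $\hat R(h)$ be the sum of $R$ over $h$ and all its descendants. The map $R\mapsto\hat R$ is triangular with unit diagonal, so it is invertible. For each test $a$, arrange the numbers $\hat R(h,a,v)$ in a $t_a\times r_a$ matrix. Let $\mathcal X$ be the set of $R$ for which all these matrices have rank at most one. Let $\mathcal X^+$ be the set of its points with positive real coordinates.

**Lemma 1 (records of one physiological state).** *In every model, each $R_i$ lies in $\mathcal X$. Conversely, any $R_1,\dots,R_k\in\mathcal X^+$ of total mass one arise from a unique strictly positive case mix, ordering policy and set of assays.*

*Proof.* We have $\hat R_i(h,a,v)=\hat R_i(h)\,\pi(a\mid h,i)\,K_a(v\mid i)$, which has rank at most one in $(h,v)$. Conversely, a positive rank-one matrix factors uniquely as $u_i(h,a)K_a(v\mid i)$ with $K_a(\cdot\mid i)$ a probability vector. Set $p(e,i)=\hat R_i(e)$, $\pi(a\mid h,i)=u_i(h,a)/\hat R_i(h)$ and $\pi(\text{stop}\mid h,i)=R_i(h)/\hat R_i(h)$. These policy probabilities sum to one by the definition of $\hat R_i$. ∎

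In the coordinates $\hat R$, the set $\mathcal X$ is the product of $\mathbb C^n$ and one cone of rank-one matrices for each test. It is therefore an irreducible cone that spans $\mathbb C^N$. Its positive part is a Zariski dense real manifold of the same dimension. Sums of $k$ points of $\mathcal X$ form the set $\sigma_k$ on which each matrix has rank at most $k$. The dimension formula for matrices of bounded rank gives
$$\dim\mathcal X=N-\sum_a(t_a-1)(r_a-1),\qquad \dim\sigma_k=N-\sum_a(t_a-k)_+(r_a-k)_+ . \tag{3}$$

Write $P$ and $P_y$ for the observed $N\times|\mathcal Z|$ matrices with entries $p(h,z)$ and $p(h,z,y)$.

**Lemma 2 (reduction).** *In a model with a read-out, $R_i=Pg_i$ and $p(i,h,y)=(P_yg_i)(h)$. In particular,*
$$P\mathbf 1=R_1+\dots+R_k,\qquad R_i\in\mathcal X\cap\operatorname{col}P. \tag{4}$$
*Suppose $\ker P\subseteq\ker P_y$ for both values of $y$. Then equivalent models that have read-outs and the same $(R_i)$ have the same law of $(Z^\star,H,Y)$. The kernel condition holds if the vectors $w_{id}$ are linearly independent.*

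*Proof.* The formulas follow from Eqs. (1) and (2). If $Pg_i=Pg_i'$, the kernel condition gives $P_yg_i=P_yg_i'$. Finally, $Pg=\sum_{i,d}(Qg)_{id}\,w_{id}$. If the $w_{id}$ are independent, then $Pg=0$ forces $Qg=0$, and hence $P_yg=0$. ∎

### 4.2 Adaptively ordered tests do not suffice on their own

Call $f:\{1,\dots,k\}\to\mathbb R$ *readable* if some $g$ satisfies $(Qg)_{id}=f(i)$ for all $i$ and $d$. View $K_a$ as a $k\times r_a$ matrix.

**Proposition 1 (something must be readable).** *Suppose that only constants are readable, and that all components of the model other than the channel are strictly positive. For every real $k\times k$ matrix $G$ near the identity with column sums one, there is an equivalent model with the same channel and with assays $G^{-\top}K_a$.*

*Proof.* With $u_i(h,a)$ as in Lemma 1, replace $p(e,\cdot)$ by $Gp(e,\cdot)$, the vector $u_\cdot(h,a)$ by $Gu_\cdot(h,a)$, and $K_a$ by $G^{-\top}K_a$. The rows of the new assays still sum to one. This defines vectors $R_i'\in\mathcal X^+$ near $R_i$ with $\sum_iR_i'=\sum_iR_i$.

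Consider the map $\alpha\mapsto(\sum_d\alpha_{id})_i$ on $\{\alpha:\alpha^\top Q=0\}$. The annihilator of its image is the space of readable functions, so the image consists of all vectors with sum zero. For each $h$, choose a small $\alpha(h)$ that maps to $R'_\cdot(h)-R_\cdot(h)$. Add $\alpha_{id}(h)/2$ to $p(i,h,d,y)$ for both values of $y$. The resulting array is positive and has margins $R_i'$, so it defines a model. The observed law is unchanged because $\alpha(h)^\top Q=0$. ∎

The hypothesis holds, for example, when there is no representation at all. Under informed adaptive ordering, the error rates of informative tests are then unidentified for every number of tests and sites.

### 4.3 General linear sections have unique decompositions

Equation (4) asks for a decomposition of a known vector into points of a linear section of $\mathcal X$. In this subsection $\mathcal X$ is any irreducible closed algebraic cone of dimension $q$ that spans $\mathbb C^N$. Let $\sigma_j$ be the closure of the set of sums of $j$ of its points, and put $\delta_j:=jq-\dim\sigma_j$. For a fixed $c\ge0$, define
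$$I_j:=\{(x_1,\dots,x_j,C):\ x_i\in\mathcal X\text{ linearly independent},\ C\in\mathbb C^{c\times N},\ Cx_i=0\text{ for all }i\}.$$
This is a vector bundle over an open subset of $\mathcal X^j$, so it is irreducible. "General" means outside a proper Zariski closed subset.

**Theorem 1 (uniqueness on general linear sections).** *Let $k\ge2$ and $k+c\le N$, and let $(x,C)\in I_k$ be general. Consider the ways of writing $x_1+\dots+x_k$ as a sum of at most $k$ nonzero points of $\mathcal X\cap\ker C$.*

*(i) If $c(k-1)>\delta_k$, there is only one, up to order.*

*(ii) If $c(k-1)=\delta_k$, there are finitely many.*

We use two classical facts [16]. *Terracini's lemma* says that $\dim\sigma_j$ is the dimension of the sum of the tangent spaces at $j$ general points of $\mathcal X$. The *trisecant lemma* says that if $k\le N-q$, the span of $k$ general points of $\mathcal X$ meets $\mathcal X$ only in the $k$ lines through them.

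*Proof.* Suppose first that $c\ge q$. Then $k\le N-q$, so $W:=\operatorname{span}(x_i)$ meets $\mathcal X$ only in the lines $\mathbb Cx_i$. The image of $\mathcal X$ in $\mathbb C^N/W$ is a cone of dimension at most $c$, so a general subspace of codimension $c$ meets it only at zero. Hence $\mathcal X\cap\ker C$ is the union of $k$ independent lines, and the decomposition is unique. From now on let $c<q$.

*Step 1 (dimensions).* Terracini's lemma and the submodularity of dimension give $\dim\sigma_{j+1}+\dim\sigma_{j-1}\le2\dim\sigma_j$. Thus $\delta_j$ is convex in $j$, and $\delta_1=0$. It follows that
$$\delta_j\le c(j-1)\qquad(2\le j\le k), \tag{5}$$
with strict inequality in case (i).

Let $\Phi_j(x,C):=(\sum_ix_i,C)$, and let $\mathcal B_j$ be the closure of $\Phi_j(I_j)$. The image lies in $\mathcal A_j:=\{(\tau,C):\tau\in\sigma_j\setminus\{0\},\ C\tau=0\}$. We have
$$\dim I_j=cN+j(q-c),\qquad \dim\mathcal A_j=\dim\sigma_j+c(N-1)=\dim I_j+c(j-1)-\delta_j .$$
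In particular, $\dim I_j$ increases strictly with $j$.

We prove by induction on $j\le k$ that the fiber of $\Phi_j$ through a general point is finite, and that in case (i) it consists of the permutations of that point. This is trivial for $j=1$, so let $j\ge2$. If $\dim\mathcal B_j=\dim\mathcal A_j$, then equality holds in Eq. (5) and $\dim\mathcal B_j=\dim I_j$. We are then in case (ii) and the general fiber is finite. We may therefore assume $\dim\mathcal B_j<\dim\mathcal A_j$.

*Step 2 (good points).* There is a dense open set $I^\circ\subseteq I_j$ on which the following hold.

- (a) Each $x_i$ is a smooth point of $\mathcal X$, with tangent space $T_i$, and $\dim\sum_iT_i=\dim\sigma_j$.
- (b) $\Phi_j(x,C)$ is a smooth point of $\mathcal B_j$, and $d\Phi_j$ maps onto the tangent space there.
- (c) $C$ maps each $T_i$ onto $\mathbb C^c$.
- (d) Each sub-tuple of size $b<j$, together with $C$, satisfies the inductive conclusion, and its image under $\Phi_b$ lies in no $\mathcal B_{b'}$ with $b'<b$.

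Condition (a) is Terracini's lemma, and (b) is generic smoothness.

For (c), let $W$ be the span of $x_1,\dots,x_j$. Since $\mathcal X$ spans $\mathbb C^N$, a general point of $\mathcal X$ avoids any given proper subspace. Hence $\dim(T_i+W)=\min(N,q+j-1)$. The image of $T_i$ in $\mathbb C^N/W$ thus has dimension $\min(N-j,q-1)\ge c$, and a general $C$ vanishing on $W$ maps it onto $\mathbb C^c$.

For (d), note that the tangent space of $I_j$ is
$$\{(u_1,\dots,u_j,\Gamma):\ u_i\in T_i,\ Cu_i+\Gamma x_i=0\text{ for all }i\}. \tag{6}$$
By (c), each equation can be solved for $u_i$ whatever $\Gamma$ is. So every projection $I_j\to I_b$ has surjective differential and is dominant. By induction, $\dim\mathcal B_b=\dim I_b>\dim\mathcal B_{b'}$. This gives (d).

*Step 3 (unequal multipliers).* Fix $(x,C)\in I^\circ$. A covector on the target of $\Phi_j$ is a pair $(\xi,\Omega)$, where $\xi$ is a row vector and $\Omega\in\mathbb C^{N\times c}$. It pulls back to the form $\xi\sum_iu_i+\operatorname{tr}(\Gamma\Omega)$. This form vanishes on the space (6) exactly when it is a linear combination of the equations in (6). Equivalently, there are row vectors $\lambda_i\in\mathbb C^c$ with
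$$(\xi-\lambda_iC)|_{T_i}=0\ \text{ for all } i,\qquad \Omega=\sum_ix_i\lambda_i . \tag{7}$$
By (c), the multiplier $\lambda_i$ is determined by $\xi$, $C$ and $T_i$.

By (a), the solutions with $\lambda_1=\dots=\lambda_j$ form a space of dimension $c+N-\dim\sigma_j$, which is the codimension of $\mathcal A_j$. By (b), the space of all solutions has dimension equal to the codimension of $\mathcal B_j$, which is larger. We can therefore fix a solution whose multipliers are not all equal.

*Step 4 (two decompositions share partial sums).* Let $(x',C)\in I^\circ$ satisfy $\sum_ix_i'=\sum_ix_i$. By (b), the same covector satisfies Eq. (7) at $(x',C)$, with some multipliers $\lambda_i'$. Consider the linear space of relations
$$L:=\Big\{(s,s')\in\mathbb C^j\times\mathbb C^j:\ \sum_is_ix_i=\sum_is_i'x_i'\Big\},$$
which contains $(\mathbf 1,\mathbf 1)$.

Take $(s,s')\in L$ near $(\mathbf 1,\mathbf 1)$. The rescaled tuples $((s_ix_i)_i,C)$ and $((s_i'x_i')_i,C)$ lie in $I^\circ$ and have the same image. Rescaling does not change the tangent spaces of a cone. Hence $(\xi,\sum_is_ix_i\lambda_i)$ satisfies Eq. (7) at the first rescaled tuple. By (b), it does so at the second as well. Its multipliers there are still $\lambda_i'$, because $\xi$, $C$ and the tangent spaces are unchanged. Therefore
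$$\sum_is_ix_i\lambda_i=\sum_is_i'x_i'\lambda_i' .$$
By linearity this identity holds on all of $L$.

Choose a coordinate in which the $\lambda_i$ are not all equal, and let $\ell_i$ and $\ell_i'$ be that coordinate of $\lambda_i$ and $\lambda_i'$. We have shown that $L$ is closed under coordinatewise multiplication by $(\ell,\ell')$. It therefore contains $(f(\ell),f(\ell'))$ for every polynomial $f$. By interpolation,
$$\sum_{i:\,\ell_i=\gamma}x_i=\sum_{i:\,\ell_i'=\gamma}x_i'\qquad\text{for every }\gamma\in\mathbb C. \tag{8}$$

*Step 5 (conclusion).* Both tuples are linearly independent, so one side of Eq. (8) is an empty sum only if the other is. At least two values of $\gamma$ occur, so each sum has fewer than $j$ terms. By (d), applied to both tuples, the two sides have the same number of terms. Also by (d), the terms on the left leave finitely many possibilities for those on the right, and only permutations in case (i).

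Thus $\Phi_j$ has finite fibers on $I^\circ$, and $\dim\mathcal B_j=\dim I_j$. The image of $I_j\setminus I^\circ$ has smaller dimension, so a general fiber lies entirely in $I^\circ$. This completes the induction.

It remains to exclude decompositions that have fewer than $k$ terms or dependent terms. Since $\mathcal X$ is a cone, either kind would express $\sum_ix_i$ as a sum of $b<k$ independent points of $\mathcal X\cap\ker C$. Then $\Phi_k(x,C)\in\mathcal B_b$, which fails for general $(x,C)$ because $\dim\mathcal B_b<\dim\mathcal B_k$. ∎

### 4.4 The identification threshold

Define
$$\Lambda:=\sum_a\Big[(t_a-1)(r_a-1)-\frac{(t_a-k)_+(r_a-k)_+}{k}\Big]. \tag{9}$$
The first term counts the degrees of freedom of a test of independence between result and context. The correction vanishes for any test with at most $k$ results or at most $k$ contexts.

**Theorem 2 (when physiology can be separated from care).** *Fix a testing scheme, $k\ge2$ and $m\ge1$. The following statements hold for Lebesgue-almost every choice of case mix, ordering policy, assays and care policy.*

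*(i) Let $\Lambda>m(k-1)$. Take any channel with a read-out and any outcome mechanism. Every equivalent model with at most $k$ physiological states and a read-out, whatever its number of care states, has the same law of $(Z^\star,H,Y)$ up to relabeling of $Z^\star$.*

*(ii) Let $\Lambda=m(k-1)$. In the same setting, the equivalent models give only finitely many laws of $(Z^\star,H,Y)$.*

*(iii) Let $\Lambda<m(k-1)$. Take any channel with linearly independent rows such that, for each $d$, the rows $Q(\cdot\mid i,d)$ have a common support. For almost every outcome mechanism, some equivalent model with the same $k$ and $m$ and a read-out has a different law of $(Z^\star,H,Y)$ under every relabeling. If $n\ge2$, then for almost every mechanism among those satisfying biological invariance, such a model can be chosen to violate it. Both conclusions persist if $D$ is recorded.*

*Proof.* By Lemma 1, strictly positive choices of the four components correspond diffeomorphically to positive arrays $w=(w_{id})$ of total mass one in
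$$\mathcal W:=\Big\{w:\ \sum_dw_{id}\in\mathcal X\text{ for every }i\Big\}\cong\mathcal X^k\times\mathbb C^{k(m-1)N}.$$
This variety is irreducible, and a proper subvariety meets its positive part $\mathcal W^+$ in a null set. The properties of $w$ used below are invariant under scaling, so we may ignore the normalization. With $q=\dim\mathcal X$, Eqs. (3) and (9) give
$$(k-1)N-\delta_k=k\Lambda. \tag{10}$$

*Parts (i) and (ii).* Put $c:=N-mk$. By Eq. (10),
$$c(k-1)-\delta_k=k\,[\Lambda-m(k-1)]\ge0 .$$
Hence $c\ge0$, and clearly $k+c\le N$. For general $w$, the $mk$ vectors $w_{id}$ are then independent.

The pairs $(w,C)$ with independent $w_{id}$ and $Cw_{id}=0$ form an irreducible vector bundle over an open subset of $\mathcal W$. The map $(w,C)\mapsto(R_1,\dots,R_k,C)\in I_k$ is dominant. Indeed, given a general $(R,C)$, we can complete the $R_i$ to a basis of $\ker C$ by vectors $w_{id}$ with $d\ge2$, and set $w_{i1}=R_i-\sum_{d\ge2}w_{id}$.

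Consequently, for general $w$ there is a $C$ with $\ker C=\operatorname{span}(w_{id})$ for which the conclusion of Theorem 1 holds at $(R,C)$. For every channel, $\operatorname{col}P\subseteq\ker C$. By Lemma 2, each competing model gives a decomposition of $\sum_iR_i$ into at most $k$ nonzero points of $\mathcal X\cap\ker C$, and that decomposition determines its law of $(Z^\star,H,Y)$. Theorem 1 now gives (i) and (ii).

*Part (iii).* Let $w_d$ be the $k\times N$ matrix with rows $w_{id}$. Let $\mathcal G$ be the group of tuples $G=(G_1,\dots,G_m)$ of invertible real $k\times k$ matrices with column sums one. It has dimension $mk(k-1)$ and acts by $(Gw)_d=G_dw_d$.

*Step 1 (a nontrivial deformation).* We claim that for almost every $w\in\mathcal W^+$ there is a sequence $G^{(s)}\to I$ in $\mathcal G$ with $G^{(s)}\ne I$ and $G^{(s)}w\in\mathcal W^+$.

If $k>N$, choose nonzero $\alpha,\beta\in\mathbb R^k$ with $\alpha^\top w_1=0$ and $\mathbf 1^\top\beta=0$. Then $G_1=I+\beta\alpha^\top/s$, with the other blocks equal to $I$, fixes $w$.

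Now let $k\le N$. Almost everywhere, each $w_d$ has rank $k$. On such arrays, the orbits of $\mathcal G$ are the fibers of the analytic map
$$\Psi(w):=(\text{row space of }w_d,\ \mathbf 1^\top w_d)_{d\le m}.$$
The tangent space of the orbit consists of the arrays $(A_dw_d)_d$ with $\mathbf 1^\top A_d=0$, and has dimension $mk(k-1)$. The rows $u_i$ of $\sum_dA_dw_d$ sum to zero. The array is tangent to $\mathcal W^+$ exactly when each $u_i$ is tangent to $\mathcal X^+$ at $R_i$.

Tuples with sum zero form a space of dimension $(k-1)N$, and the tangent ones form a subspace of dimension at least $\delta_k$. By Eq. (10), tangency imposes at most $k\Lambda<mk(k-1)$ linear conditions. So the differential of $\Psi|_{\mathcal W^+}$ has a nonzero kernel. An analytic map has locally constant rank outside a null set. There, the constant rank theorem gives fibers of positive dimension, which proves the claim.

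*Step 2 (the equivalent model).* Put $b_{id}(h):=w_{id}(h)\,\mu(1\mid h,i,d)$, and suppose $0<b<w$. For $G=G^{(s)}$, set
$$w_d'=G_dw_d,\qquad b_d'=G_db_d,\qquad Q_d'=G_d^{-\top}Q_d,$$
where $Q_d$ has rows $Q(\cdot\mid i,d)$. For large $s$ we have $0<b'<w'$. The rows of $Q'$ sum to one and are nonnegative, by the common-support condition. They are also linearly independent. By Lemma 1, this is a model with a read-out. Since $w_d'^{\top}Q_d'=w_d^\top Q_d$ and $b_d'^{\top}Q_d'=b_d^\top Q_d$, it has the same law of $(H,D,Z,Y)$.

If the two laws of $(Z^\star,H,Y)$ agree under a permutation matrix $\Pi$, then $\sum_d(G_d-\Pi)b_d=0$. For $G\neq I$ near $I$, this is a nontrivial linear condition on $b$. Discarding countably many null sets, one for each $s$ and $\Pi$, proves the first conclusion.

*Step 3 (invariance is lost).* Let $n\ge2$. For almost every $w$, no two of the vectors $p(\cdot,i)\in\mathbb R^n$ are proportional. Write $b_{id}[e]$ for the sum of $b_{id}$ over the histories at site $e$. The positive invariant mechanisms form a nonempty open subset of the linear space
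$$\mathcal V:=\Big\{b:\ \textstyle\sum_db_{id}[e]/p(e,i)\text{ does not depend on }e,\text{ for each }i\Big\}.$$
The new model is invariant exactly when, for each $j$, the quantity
$$\sum_{i,d}G_d(j,i)\,b_{id}[e]\big/p'(e,j)$$
does not depend on $e$. This is a linear condition on $b$.

Suppose the condition holds on all of $\mathcal V$. Take $b$ supported on one history, with $b_{id}=1$ and $b_{id'}=-1$ there. Comparing two sites gives $G_d(j,i)=G_{d'}(j,i)$, so all blocks equal one matrix $G_1$.

Next take $b_{id}=w_{id}$ for one state $i$ and $b=0$ for the other states. This shows that $p(\cdot,i)$ is proportional to $p'(\cdot,j)$ whenever $G_1(j,i)\ne0$. The diagonal entries of $G_1$ are nonzero, so a nonzero off-diagonal entry would make $p(\cdot,i)$ and $p(\cdot,j)$ proportional. Hence $G_1$ is diagonal. Its column sums then force $G=I$, a contradiction.

The condition therefore defines a proper subspace of $\mathcal V$ for each large $s$. Discarding these countably many null subsets of $\mathcal V$ completes the proof. ∎

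**Interpretation.** Above the threshold, the data determine the case mix, the assay error rates and $p(y\mid z^\star,e)$, and so they decide biological invariance. They also determine $\pi(a\mid h,z^\star)$, which describes how each site's ordering responds to a state that was never recorded. If $D$ is part of $Z$, the same weighting gives
$$p(i,h,d,y)=\mathbb E\big[g_i(Z)\,\mathbf 1[H=h,D=d,Y=y]\big].$$
This identifies the care policy and the outcome mechanism. When Eq. (1) is read causally, it identifies the effect of care on the outcome.

The read-out requirement on competing models is often automatic. If the true channel has independent rows in case (i) or (ii), then $P$ has rank $mk$. Any equivalent model with the same $k$ and $m$ must then have independent rows too.

**Table 1: Values of $\Lambda$.**

| Testing scheme | $\Lambda$ |
|---|---|
| No tests, any number of sites | $0$ |
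| One optional binary test, $n$ sites | $n-1$ |
| One optional $r$-valued test, two sites | $r-1$ |
| One site; 2, 3, 4 or 5 optional binary tests, each at most once, in any order | $4,\ 36,\ 312,\ 3160$ |

The first row agrees with the negative result of [1]. The last row shows that a single hospital can suffice, because each new history at which a test may be ordered plays the role of another site.

### 4.5 One binary test: the exact number of sites

Suppose each site has the same single optional test, with result $V\in\{0,1\}$. Define the observed $n\times|\mathcal Z|$ matrices
$$A(e,z):=P(E=e,\text{ tested},V=1,Z=z),\qquad B(e,z):=P(E=e,\text{ tested},Z=z).$$
Consider the polynomial identity
$$(sB-A)\,F(s)=\chi(s)\,B\mathbf 1, \tag{11}$$
where $\chi$ is monic of degree $k$, and $F$ is a vector polynomial of degree $k-1$ with leading coefficient $\mathbf 1$. This is a linear system in the remaining coefficients.

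**Proposition 2 (a linear solution at the threshold).** *For this scheme, the conclusion of Theorem 2(i) holds if $n\ge m(k-1)+1$, and that of Theorem 2(iii) holds otherwise. In the first case, for almost every choice as in Theorem 2 and every channel with a read-out, any solution of Eq. (11) recovers the model as follows. The roots of $\chi$ are the rates $\theta_i=K(1\mid i)$, and the functions $F(\theta_i)/\chi'(\theta_i)$ form a read-out.*

*Proof.* Here $\Lambda=n-1$, so only the first case needs proof.

Any model with a read-out solves Eq. (11). Normalize the read-out so that $\sum_ig_i=\mathbf 1$, and note that $Ag_i=\theta_iBg_i$. Then take
$$\chi(s)=\prod_i(s-\theta_i),\qquad F(s)=\sum_ig_i\prod_{l\ne i}(s-\theta_l).$$
For a model with fewer than $k$ states, pad with $g_i=0$ and arbitrary $\theta_i$.

In the true model, write $A=\tilde AQ$ and $B=\tilde BQ$, where $\tilde A$ and $\tilde B$ depend linearly on $w$. The difference of two solutions gives
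$$(s\tilde B-\tilde A)f(s)=\psi(s)\,\tilde B\mathbf 1,\qquad \deg f\le k-2,\quad\deg\psi\le k-1, \tag{12}$$
where $f$ is the difference of the two polynomials $QF$. Having only the zero solution is a Zariski open condition on $w\in\mathcal W$. It therefore suffices to exhibit one such $w$, which need not be positive.

Use the basis of $\mathbb R^{km}$ formed by the indicators $\varepsilon_i$ of the physiological states and the unit vectors indexed by $(i,d)$ with $d\ge2$. Call the corresponding coordinates $f_i$ and $f_{id}$. Membership in $\mathcal W$ is ensured by $\tilde A\varepsilon_i=\theta_i\tilde B\varepsilon_i$, and the other columns are free. Choose distinct $\theta_i$, and choose the first $k$ rows so that Eq. (12) reads
$$(s-\theta_i)f_i=\psi\qquad(1\le i\le k).$$
For each $d\ge2$, choose $k-1$ further rows, vanishing on every $\varepsilon_i$, that read
$$s\,f_{id}=f_{i+1,d}\qquad(1\le i<k).$$
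This uses $k+(m-1)(k-1)\le n$ rows. Set any others to zero. The first rows give $\psi$ a total of $k$ roots, so $\psi=0$ and each $f_i=0$. The further rows give $f_{kd}=s^{k-1}f_{1d}$, so each $f_{id}=0$ by the degree bound.

Thus $\chi$ and $QF$ are generically unique, and the $\theta_i$ are distinct. Evaluating at $\theta_i$ gives $QF(\theta_i)=\chi'(\theta_i)\varepsilon_i$. Uniqueness of $\chi$ rules out padding, so every competitor has $k$ states. After relabeling, its normalized read-out is also a read-out for the true channel. Lemma 2 then gives the same law of $(Z^\star,H,Y)$. ∎

Equation (11) is a relative of Prony's method. For $k=2$ and $m=1$, the count gives the two populations of Hui and Walter. Each additional care state costs $k-1$ more sites.

### 4.6 Continuous physiology and care

Now let all variables take values in standard Borel spaces. Fix one test. Let $H^-$ be the history before it, including the site. Let $S$ indicate that the test is performed, and let $V$ be its result. All three are part of $H$, and terms multiplied by $S$ are zero when $S=0$. We assume three conditions.

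- **Assay.** Given $(Z^\star,H^-)$ and $S=1$, the result has law $K(\cdot\mid Z^\star)$.
- **Exclusion.** $Z\perp\!\!\!\perp(H,Y)\mid(Z^\star,D)$.
- **Completeness.** If $f(Z^\star,D)$ is integrable and $\mathbb E[Sf(Z^\star,D)\mid H^-]=0$, then $f(Z^\star,D)=0$ almost surely.

Choose bounded functions $\varphi_1,\varphi_2,\dots$ and put $\theta_j:=\int\varphi_j\,dK(\cdot\mid Z^\star)$. For a finite word $\alpha=j_1\cdots j_l$, write $\theta^\alpha=\theta_{j_1}\cdots\theta_{j_l}$. The following equations for integrable functions $g_\alpha(Z)$ involve only the observed law:
$$g_\varnothing=1,\qquad \mathbb E[S\,g_{\alpha j}(Z)\mid H^-]=\mathbb E[S\,\varphi_j(V)\,g_\alpha(Z)\mid H^-]. \tag{13}$$

**Theorem 3 (identification without finite state spaces).** *Under the three conditions, a family with $g_\varnothing=1$ solves Eq. (13) if and only if $\mathbb E[g_\alpha(Z)\mid Z^\star,D]=\theta^\alpha$ for every $\alpha$. If such a family exists, all equivalent models satisfying the three conditions have the same law of $((\theta_j)_j,H,Y)$.*

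*Proof.* Suppose $\mathbb E[g_\alpha(Z)\mid Z^\star,D]=\theta^\alpha$. By exclusion and then the assay condition,
$$\mathbb E[S\varphi_j(V)g_\alpha(Z)\mid H^-]=\mathbb E[S\varphi_j(V)\theta^\alpha\mid H^-]=\mathbb E[S\theta^{\alpha j}\mid H^-].$$
By exclusion, the left side of Eq. (13) equals $\mathbb E[Sf\mid H^-]$, where $f=\mathbb E[g_{\alpha j}(Z)\mid Z^\star,D]$. By completeness, the equation holds exactly when $f=\theta^{\alpha j}$. Induction on the length of $\alpha$ proves the first claim.

For a solution and any bounded $\psi$, exclusion gives
$$\mathbb E[\theta^\alpha\psi(H,Y)]=\mathbb E[g_\alpha(Z)\psi(H,Y)].$$
The same solution serves in every equivalent model, so these moments agree across models. They determine the joint law because each $\theta_j$ is bounded. ∎

When the sequence $(\theta_j)$ separates physiological states, it is a relabeling of $Z^\star$.

The conditions can hold with continuous physiology. Let $Z^\star$ be real, let $H^-$ and $V$ equal $Z^\star$ plus independent standard normal errors, and let the test be performed with any positive probability depending on $Z^\star$. Among tested patients, let $D\in\{0,1\}$ equal one with probability $\omega_+(Z^\star,V)$ or $\omega_-(Z^\star,V)$, according to the sign of $H^-$. Suppose the averages $\bar\omega_\pm(Z^\star)$ over $V$ differ almost surely. Uniqueness of Laplace transforms on each half-line turns $\mathbb E[Sf\mid H^-]=0$ into
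$$(1-\bar\omega_\pm)f(Z^\star,0)+\bar\omega_\pm f(Z^\star,1)=0,$$
which gives completeness. Finally, let $Z=(D,a_D+b_DZ^\star+\epsilon)$, with $b_d\ne0$ and $\epsilon$ an independent normal error. Take the $\varphi_j$ to be sines and cosines of rational frequency. Each $\theta^\alpha$ is then a trigonometric polynomial in $Z^\star$, and deconvolving term by term gives $g_\alpha$.

## 5 A worked example

The numbers are stylized. Let $Z^\star\in\{0,1\}$ indicate illness, and let every patient be tested.

**Step 1 (the truth).** The test is positive with probability 0.2 in well patients and 0.8 in ill patients. Three sites have prevalences 0.3, 0.7 and 0.5. Site 1 treats patients who test positive. Site 2 treats those who test positive or are ill. Site 3 treats those who test positive and are ill.

The representation is $Z=(D,U)$, where $D$ is treatment and $U$ is a later warning flag. The flag is raised with probability 0.1 in well patients, 0.9 in untreated ill patients, and 0.5 in treated ill patients. Mortality is 0.2 for well patients and 0.8 for ill patients, whatever the site or treatment.

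**Step 2 (the data).** Table 2 gives expected counts per 1000 patients at each site.

**Table 2: Counts by site, test result and $Z=(D,U)$.**

| Site | $V$ | (0,0) | (0,1) | (1,0) | (1,1) |
|---|---|---|---|---|---|
| 1 | 0 | 510 | 110 | 0 | 0 |
| 1 | 1 | 0 | 0 | 246 | 134 |
| 2 | 0 | 216 | 24 | 70 | 70 |
| 2 | 1 | 0 | 0 | 334 | 286 |
| 3 | 0 | 370 | 130 | 0 | 0 |
| 3 | 1 | 90 | 10 | 200 | 200 |

In the cell $Z=(1,0)$, mortality is $0.2+0.6\cdot120/246\approx0.49$ at site 1 and 0.80 at site 3. The usual cross-site comparison shows a gap of 31 percentage points, although biology is invariant.

**Step 3 (the linear system).** Write $\chi(s)=s^2-\alpha s+\beta$ and $F(s)=(s-\alpha)\mathbf 1+g$. Equation (11) becomes
$$\mathbb E[g(Z)\mid e]=\mathbb E[V\mid e],\qquad \mathbb E[Vg(Z)\mid e]=\alpha\,\mathbb E[V\mid e]-\beta\qquad(e=1,2,3).$$
These six equations have the unique solution
$$g=\big(\tfrac18,\tfrac78,\tfrac1{20},\tfrac{31}{20}\big),\qquad\alpha=1,\qquad\beta=0.16 .$$
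The roots of $\chi$ are 0.2 and 0.8. The read-out for illness is $(g-0.2)/0.6=(-\tfrac18,\tfrac98,-\tfrac14,\tfrac94)$.

**Step 4 (what is recovered).** Weighting by this read-out and by its complement returns the three prevalences and the common mortality rates 0.2 and 0.8. It also reveals what the clinicians knew. Among positive tests at site 3, the number of ill patients is $90(-\tfrac18)+10(\tfrac98)=0$ of the 100 untreated. It is $200(-\tfrac14)+200(\tfrac94)=400$ of the 400 treated.

## 6 Discussion

### 6.1 Relation to the identification limit

These results do not conflict with [1]. The limit proved there allows an unbounded latent space, and ordering that depends on the very value the assay would return. Here the latent space is bounded, or constrained by completeness, and clinicians may know the physiological state but not the assay noise. Under those restrictions and the conditions on the representation, clinical judgment needs no model of its own. Variation in that judgment supplies the contexts counted by $\Lambda$.

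### 6.2 Limitations and open problems

Theorem 2 is a generic statement. Structured policies, such as those shared exactly by several sites, may lie in its exceptional set. For a given population law, Lemma 2 supplies a sufficient condition that needs no genericity: the kernel condition holds and Eq. (4) has only one solution.

The assay and exclusion conditions are substantive. Differences in assay calibration between sites would violate the first. An encoder that copies the site label or the test results directly into $Z$ would generally violate the second, unless those inputs are counted among the care states.

Three questions remain open. At $\Lambda=m(k-1)$ we prove uniqueness only for a single binary test, and finiteness otherwise. We do not treat representations for which some, but not all, nonconstant functions of physiology are readable. Finally, identification does not guarantee stable estimation, and the sample sizes needed when contexts are rare or read-outs are noisy are unknown.
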